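# Minimax Polynomial Fitting in Nearly Linear Time via Uncertainty Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fitting of a polynomial of degree less than $d$ to data at $n$ arbitrary nodes, with error measured in the $\ell_\infty$ or $\ell_1$ norm. For general nodes, the known linear methods amplify the optimal error by $O(\sqrt d)$. The known $(1+\varepsilon)$-approximation algorithms need about $n^{4/3}$ operations when $d$ is proportional to $n$. We remove both polynomial losses by adapting the uncertainty weight iteration that Ye, Yang, Gu and Zhang designed for corruption-robust offline reinforcement learning.

For any nodes in the complex plane, our algorithm builds a linear projection of norm $O(\log d)$ from polylogarithmically many weighted least-squares fits. For nodes on the real line or the unit circle, this gives $(1+\varepsilon)$-approximate minimax and least-absolute-deviation fits in $\tilde O(n/\varepsilon^2)$ arithmetic operations, for every degree. We also show that every compact planar set admits a weighted least-squares operator with Lebesgue constant $O(\log d)$, matching the classical lower bound for the circle. The analysis rests on a localization inequality for polynomial kernels that requires no regularity of the nodes or the weights.

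## 1 Introduction

Polynomial fitting in the uniform norm underlies function evaluation and digital filter design [24]. Fitting in the $\ell_1$ norm is a standard response to corrupted measurements. Least squares is much cheaper than either: on the line or the circle it takes nearly linear time for every degree [23]. However, a least-squares fit can magnify a uniformly small error, and it can spread one corrupted label over the whole domain.

In this paper, we ask how far reweighting can repair this defect when the nodes are arbitrary. There are two questions.

1. How small can the error amplification of a linear fitting rule be made?
2. Can a nearly optimal $\ell_\infty$ or $\ell_1$ fit be computed about as fast as a least-squares fit?

To our knowledge, both questions were open. For the first, the best bound valid for all node sets was $O(\sqrt d)$, which holds for every $d$-dimensional space [15], against a lower bound of $\Omega(\log d)$. For the second, the known methods need either polynomially many least-squares fits or an additional running time superlinear in $d$.

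Our starting point is a device of Ye et al. [30]. They limit the effect of corruption by dividing the loss of each sample by its uncertainty. On a fixed batch this definition is circular, since the uncertainty depends on all the weights. They resolve it by a monotone iteration that stops when no weight changes by more than a factor of two. We apply this device to a different uncertainty, the worst-case residual of a pilot estimator. The resulting weights let us clip influential samples while keeping the method exact on polynomials. Our contributions are as follows.

- For any nodes in $\mathbb C$ and $p\in\{1,\infty\}$, we construct a projection onto polynomials with $\ell_p$ operator norm $O(\log d)$, using $\operatorname{polylog} n$ weighted least-squares fits (Theorem 1).
- For nodes on the line or the circle, we solve $\ell_\infty$ and $\ell_1$ polynomial regression to relative error $\varepsilon$ in $\tilde O(n/\varepsilon^2)$ arithmetic operations (Theorem 2).
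- We prove that every compact set in $\mathbb C$ admits a single weighted least-squares operator with Lebesgue constant $O(\log d)$. This determines the worst-case order (Theorem 3).

### 1.1 Related Work

**Projections onto polynomials.** Every $d$-dimensional subspace of a normed space admits a projection of norm at most $\sqrt d$ [15]. In the uniform norm, weighted least squares attains this order [18]; see also [6]. The same factor governs misspecified linear bandits [19]. Logarithmic bounds are classical for intervals and smooth curves, and Faber expansions give $O(\log^2 d)$ on Jordan domains [17]. Our bound needs neither smoothness nor connectedness.

**Fast structured regression.** Sketching and sampling solve Vandermonde $\ell_p$ regression in time $\tilde O(n)+\operatorname{poly}(d/\varepsilon)$, with superlinear dependence on $d$ [2, 22]. For constant $\varepsilon$, general reweighting methods use $\tilde O(n^{1/3})$ least-squares fits [8, 10], or $\tilde O(d^{1/3})$ fits for $p=\infty$ [14]. With a fast solver, these give $\tilde O(n^{4/3})$ operations when $d=\Theta(n)$.

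**Self-consistent weights.** For a linear class, the weights of [30] are a truncated form of $\ell_1$ Lewis weights [9, 21], which guarantee amplification $\sqrt d$. Our uncertainty is linear in the weights, so our iteration is also an instance of the Rubio de Francia series [26]. Unlike Lawson's weights [20], ours do not depend on the labels.

**Localization.** Schild, Rao and Srivastava [27] bounded the entrywise absolute value of the projection associated with an electrical network. Goranci et al. [11] combined this bound with multiplicative weights and Cauchy sketches to build an oblivious routing in $O(\sqrt m)$ rounds on an $m$-edge graph. We borrow that outer scheme. The uncertainty weights and the clipping step are what make our number of rounds polylogarithmic.

A recent paper [12] shows that a single choice of resistances suffices for routing. Theorem 3 is a polynomial counterpart, and we claim no novelty for the passage from localization to a single weight vector. The use of bounded projections as preconditioners follows [16, 28]. Our Lemma B.1 is a variance bound for linear statistics of a determinantal process. Related bounds are known on the real line [5] and for the Ginibre ensemble [25].

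## 2 Preliminaries

This section defines the fitting problem and the least-squares primitive.

**Notations.** For a matrix $M$, we write $|M|$ for its entrywise absolute value, $M^*$ for its adjoint, and $\|M\|_p$ for its operator norm on $\ell_p$. Let $\operatorname{col}_j(M)=\sum_i|M_{ij}|$. Then $\|M\|_1=\max_j\operatorname{col}_j(M)=\|M^*\|_\infty$. Inequalities, powers and products of vectors are entrywise. We put $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. The symbol $\tilde O$ hides powers of $\log(n/\delta)$, where $\delta$ is the failure probability.

### 2.1 Polynomial Fitting and Projections

Let $n\ge d\ge2$. We are given nodes $z_1,\dots,z_n\in\mathbb C$, at least $d$ of them distinct, and nonzero scalars $\beta_1,\dots,\beta_n$. The *polynomial space* is
$$V=\{(\beta_iq(z_i))_{i=1}^n:\ \deg q<d\}. \tag{1}$$
The scalars allow weighted error norms, trigonometric polynomials, and rational functions with prescribed poles. For labels $y\in\mathbb C^n$, let $\mathrm{OPT}_p(y)=\min_{f\in V}\|y-f\|_p$.

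A *projection onto $V$* is a linear map $M:\mathbb C^n\to V$ that fixes $V$ pointwise. If $y=f+\zeta$ with $f\in V$, then $My-f=M\zeta$. Hence $\|M\|_1$ measures the amplification of cumulative corruption. The *Lebesgue constant* $\|M\|_\infty$ measures the amplification of uniform misspecification. In particular,
$$\|y-My\|_p\le(1+\|M\|_p)\,\mathrm{OPT}_p(y). \tag{2}$$

### 2.2 Weighted Least Squares

Let $V\subseteq\mathbb C^n$ be any subspace. For $w>0$ and $W=\operatorname{diag}(w)$, define
$$P_w^Vy=\operatorname*{argmin}_{f\in V}\sum_iw_i|f_i-y_i|^2,\qquad \Pi_w=W^{1/2}P_w^VW^{-1/2}.$$
The matrix $\Pi_w$ is the orthogonal projector onto $W^{1/2}V$. We drop the superscript when $V$ is clear, and call one evaluation of $P_w$ a *solve*. For an invertible diagonal matrix $D$,
$$P_w^*=WP_wW^{-1},\qquad P_w^{DV}=DP^V_{|D|^2w}D^{-1},\qquad P_w^{V^\perp}=I-W^{-1}P^V_{1/w}W. \tag{3}$$
Each of these maps therefore costs one solve for $V$ and $O(n)$ further operations.

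**Definition 2.1 (Localization).** For $\lambda\ge1$, a subspace $V$ is *$\lambda$-localized* if $\||\Pi_w|\|_2\le\lambda$ for every $w>0$.

If $V$ is $\lambda$-localized, then so is $DV$. Also, $V^\perp$ is $(\lambda+1)$-localized, because $W^{1/2}V^\perp=(W^{-1/2}V)^\perp$.

We count exact arithmetic operations, with elementary functions and random samples at unit cost. We make no claim about bit complexity.

## 3 Algorithm

We first explain which weights are needed and how to compute them. We then use them to improve a given projection. Throughout this section, $V$ is $\lambda$-localized and $p=1$. The case $p=\infty$ will follow by duality.

### 3.1 Weights from Residual Uncertainty

Fix $s>0$ and let $P=P_{1/s}$. The number $s_j$ plays the role of $\sigma_j^2$ in [30]. The *influence* of sample $j$ is $\iota_j=\operatorname{col}_j(P)$. Since $\sqrt{s_j}\,\iota_j=(|\Pi_{1/s}|\sqrt s)_j$, localization gives
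$$\sum_js_j\iota_j^2\le\lambda^2\|s\|_1. \tag{4}$$
Thus influences are small on average, although a few may be polynomially large.

We would like to shrink the labels of influential samples by a diagonal matrix $\Theta$ with entries $\theta_j\in[0,1]$. But $P\Theta$ is not a projection. We therefore take a pilot projection $A$ onto $V$, put $B=I-A$, and shrink the pilot's residuals:
$$M=A+P\Theta B=P-P(I-\Theta)B. \tag{5}$$
The first expression shows that $M$ is a projection onto $V$. The second uses $PA=A$, and it implies
$$\sum_js_j\operatorname{col}_j(M)\le\underbrace{\sum_js_j\iota_j}_{\text{least-squares term}}+\underbrace{\sum_i(1-\theta_i)\,\iota_i\,U_i(s)}_{\text{clipping term}}, \tag{6}$$
where
$$U_i(s)=(|B|s)_i=\sup_{y\ne0}\frac{|y_i-(Ay)_i|}{\max_j|y_j|/s_j}.$$

We call $U_i(s)$ the *uncertainty* of sample $i$. It is the largest residual at $i$ caused by a perturbation of weighted size one. To control the clipping term by (4), we need each $s_i$ to dominate a fixed multiple of $U_i(s)$. Raising one $s_i$ raises the other uncertainties, so we face the same circularity as [30].

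For a floor $\rho>0$, we solve $s=\rho+U(s)/\alpha$ approximately by monotone iteration. We cannot afford to form $|B|$. Instead, Lemma C.1 provides a randomized routine $\mathrm{Est}$ that uses logarithmically many products with $B$ and satisfies
$$|B|x\le\mathrm{Est}(B,x)\le2|B|x\qquad\text{for a given }x\ge0. \tag{7}$$
We apply it to the increments of the iteration, so that estimation errors cannot delay termination. The lemmas below assume that every call satisfies (7).

> **Algorithm 1: Residual Weight Iteration**
>
> **Input:** a matrix $B$, a bound $b$, a floor $\rho>0$.
>
> 1. Set $s^0=\Delta^0=\rho$.
> 2. For $t=0,1,\dots$:
>    - Set $\Delta^{t+1}=\mathrm{Est}(B,\Delta^t)/(4b)$ and $s^{t+1}=s^t+\Delta^{t+1}$.
>    - If $s^{t+1}\le2s^t$, **return** $s^t$.

**Lemma 3.1.** *Suppose $\||B|\|_m\le b$ for some $m\in\{1,2\}$. Algorithm 1 stops within $1+\lceil\log_2(\|\rho\|_m/\min_i\rho_i)\rceil$ rounds, and its output satisfies*
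$$s\ge\rho,\qquad\|s\|_m\le2\|\rho\|_m,\qquad|B|s\le8b\,s.$$

The proof is in Appendix B.1. The middle inequality does not involve $b$. This is why a poor pilot affects the running time but not the norm of the final projection.

### 3.2 The Projection Algorithm

Algorithm 2 averages corrections of the form (5). Between rounds it raises the floor at samples whose columns were large.

> **Algorithm 2: Refine$(V,A)$**
>
> **Input:** a projection $A$ onto $V$ with $\|A\|_1\le66\lambda$.
>
> 1. Set $b=67\lambda$, $K=4b\lambda$, $\omega=10b^2\lambda$, $T=\lceil20b^2\ln n\rceil$, $B=I-A$ and $x=\mathbf 1$.
> 2. For $t=1,\dots,T$:
>    - Obtain $s$ from Algorithm 1 with input $(B,\ b,\ x/\|x\|_1+\mathbf 1/n)$.
>    - Set $P^{(t)}=P_{1/s}$ and $\hat\iota=\mathrm{Est}((P^{(t)})^*,\mathbf 1)$.
>    - Set $\Theta_t=\operatorname{diag}\big(1/\max(1,\hat\iota_j/K)\big)$ and $M_t=A+P^{(t)}\Theta_tB$.
>    - Set $\gamma^t=\mathrm{Est}(M_t^*,\mathbf 1)$ and update $x_j\leftarrow x_j(1+\gamma_j^t/\omega)$.
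> 3. **Return** $A+X(I-A)$, where $X=\frac1T\sum_tP^{(t)}\Theta_t$.

Every operator is stored implicitly through its weight vectors. We will show that the output has norm at most $33\lambda$, half the bound assumed for the input.

It remains to find a first pilot. Algorithm 1 supplies a rescaling of the coordinates under which ordinary least squares is already good. We then undo this rescaling gradually.

> **Algorithm 3: Uncertainty-Weighted Projection**
>
> 1. Set $A_0=P_{\mathbf 1}$. Obtain $c$ from Algorithm 1 with input $(A_0,\lambda,\mathbf 1)$.
> 2. Set $J=\lceil\log_2(2\sqrt n)\rceil$ and $C_k=\operatorname{diag}(\max(1,2^{-k}c_i))$.
> 3. For $k=1,\dots,J$, set $A_k=C_k^{-1}\,\mathrm{Refine}(C_kV,\ C_kA_{k-1}C_k^{-1})\,C_k$.
> 4. **Return** $A_J$.

## 4 Theoretical Analysis

### 4.1 Localization Condition

Every $d$-dimensional subspace is $\sqrt d$-localized, by the Frobenius norm bound. For polynomials we need much more. The bound must also hold for all weights, since the algorithm produces weights with no smoothness. We use only the fact that multiplication by $z$ nearly preserves the space.

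**Lemma 4.1 (Localization of Polynomial Kernels).** *Let $Z=\operatorname{diag}(z_1,\dots,z_n)$ have distinct complex diagonal entries. Suppose $\dim V=d$ and $\dim(V+ZV)\le d+r$. Then $V$ is $\lambda$-localized with*
$$\lambda=5+34\sqrt r\,\lceil\log_{8/7}d\rceil.$$
*Every polynomial space (1) satisfies this conclusion with $r=1$, even if nodes repeat.*

The proof is in Appendix B.2. It first shows that the block of the projector between two well-separated regions has Frobenius norm $O(\sqrt r)$. A recursion on balanced separators then removes all dependence on $n$ and on the spacing of the nodes.

### 4.2 Main Results

**Theorem 1.** *Let $V$ be $\lambda$-localized and let $p\in\{1,\infty\}$. With probability at least $1-\delta$, we can construct a projection $M$ onto $V$ with*
$$\|M\|_p\le34(\lambda+1)$$
*using $O(\lambda^4\log^5n\,\log(n\lambda/\delta))$ solves. A product with $M$ or $M^*$ takes $O(\lambda^2\log^2n)$ solves. The remaining work is $O(n)$ per solve. In particular, $\|M\|_p=O(\log d)$ for every polynomial space.*

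Thus corruption of total size $\zeta$ changes the fitted polynomial by $O(\zeta\log d)$ in $\ell_1$, wherever the nodes lie. Using $M$ as a preconditioner gives a nearly optimal fit.

**Theorem 2.** *Let $V$ be a polynomial space, $p\in\{1,\infty\}$ and $\varepsilon\in(0,1)$. Given $y$, with probability at least $1-\delta$ we can find $f\in V$ with*
$$\|y-f\|_p\le(1+\varepsilon)\,\mathrm{OPT}_p(y)$$
*using $\tilde O(\varepsilon^{-2})$ solves. If all nodes are real, or all lie on the unit circle, the total cost is $\tilde O(n/\varepsilon^2)$ arithmetic operations. This includes computing the coefficients of the polynomial.*

**Remark 4.1.** Theorem 2 allows complex labels, for which the alternation theorem behind the Remez algorithm is unavailable. Its dependence on $1/\varepsilon$ is polynomial, so it does not replace interior-point methods at very high accuracy.

**Proof sketch.** Appendix A proves Theorem 1 in three steps.

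1. By Lemma 3.1 and (4), each $M_t$ has average column sum $O(\lambda)$. By clipping, its largest column sum is $O(\lambda^3)$.
2. The ratio of these bounds is $O(\lambda^2)$, so $O(\lambda^2\log n)$ rounds make every column of the average small.
3. The refined projection calls its pilot only once. The costs of the $O(\log n)$ stages therefore add rather than multiply.

Appendix B.3 derives Theorem 2.

**Compact Sets and the Lower Bound.** Localization also settles the corresponding question on arbitrary compact sets. Here one weight vector suffices, although our proof of that fact is not algorithmic. Write $\|F\|_E=\max_{z\in E}|F(z)|$.

**Theorem 3.**

*(a) For every polynomial space and every $p\in[1,\infty]$, there is $w>0$ with $\|P_w\|_p=O(\log d)$.*

*(b) Let $E\subset\mathbb C$ be compact with at least $d$ points. There are $O(d\log d)$ points of $E$, with positive weights, whose least-squares operator $L$ onto polynomials of degree less than $d$ satisfies*
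$$\|LF\|_E\le C\log d\cdot\|F\|_E\qquad\text{for all }F\in C(E).$$
*The constant $C$ is absolute.*

*(c) (Classical; see [7].) If $E$ is the unit circle, every projection from $C(E)$ onto these polynomials has norm at least $(4/\pi^2)\ln d$.*

## 5 Conclusion

Self-consistent uncertainty weights reduce minimax and $\ell_1$ polynomial fitting to polylogarithmically many least-squares fits. On the line and the circle, this gives nearly linear running time for every degree. The accompanying localization inequality shows that the worst-case projection constant of polynomials on compact planar sets is $\Theta(\log d)$.

Several questions remain. We do not know whether the dependence on $1/\varepsilon$ can be made logarithmic, or whether the weights of Theorem 3 can be computed as quickly as the projection of Theorem 1. For general complex nodes we bound only the number of solves. Finally, we have run no experiments, and a practical implementation would need a finite-precision analysis.

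## A Proof of Theorem 1

### A.1 Step I: One Clipped Correction

**Lemma A.1.** *In every round of Algorithm 2,*
$$\sum_j\frac{x_j}{\|x\|_1}\operatorname{col}_j(M_t)\le8\lambda\qquad\text{and}\qquad\|M_t\|_1\le\omega/2,$$
*where $x$ is the vector at the start of the round.*

*Proof.* We have $\||B|\|_1\le1+66\lambda\le b$, and the floor has $\ell_1$ norm $2$. Lemma 3.1 gives
$$s\ge x/\|x\|_1,\qquad\|s\|_1\le4,\qquad U(s)\le8bs.$$
By Cauchy–Schwarz and (4), the least-squares term in (6) is at most $\lambda\|s\|_1$.

Since $\iota_i\le\hat\iota_i\le2\iota_i$, the clipping factors satisfy
$$\theta_i\iota_i\le K,\qquad(1-\theta_i)\iota_i\le\max(0,\iota_i-K/2)\le\frac{\iota_i^2}{2K}.$$
By (4), the clipping term is therefore at most
$$\frac{8b}{2K}\sum_is_i\iota_i^2\le\frac{4b\lambda^2}{K}\|s\|_1=\lambda\|s\|_1.$$
The two terms add up to at most $8\lambda$, which proves the first claim. For the second,
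$$\|M_t\|_1\le\|A\|_1+\|P^{(t)}\Theta_t\|_1\|B\|_1\le b+Kb\le5b^2\lambda.\qquad\square$$

### A.2 Step II: From the Average to Every Column

**Lemma A.2.** *Algorithm 2 returns a projection $A'$ onto $V$ with $\|A'\|_1\le33\lambda$. A product with $A'$ costs one product with $A$ and $T$ solves. The same holds for the adjoints.*

*Proof.* The output is $A'=T^{-1}\sum_tM_t$, so it is a projection onto $V$. We use the standard potential argument [1].

By Lemma A.1 and (7), we have $0\le\gamma_j^t\le\omega$, and each round multiplies $\|x\|_1$ by at most $1+16\lambda/\omega$. Also $\ln(1+u)\ge u/2$ on $[0,1]$. For the final $x$ and every $j$,
$$\frac1{2\omega}\sum_t\gamma_j^t\le\ln x_j\le\ln n+\frac{16\lambda T}{\omega}.$$
Hence
$$\operatorname{col}_j(A')\le\frac1T\sum_t\gamma_j^t\le32\lambda+\frac{2\omega\ln n}{T}\le33\lambda.$$
The cost claims follow from the identities
$$A'y=Ay+X(y-Ay),\qquad A'^*y=X^*y+A^*(y-X^*y).\qquad\square$$

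### A.3 Step III: Removing the Rescaling

*Proof of Theorem 1.* First let $p=1$ and run Algorithm 3. Localization gives $\||A_0|\|_2\le\lambda$. Lemma 3.1 with $m=2$ then yields $1\le c_i\le2\sqrt n$ and $|A_0|c\le8\lambda c$. In particular, $C_0=\operatorname{diag}(c)$ and $C_J=I$. Since $|A_0|$ is symmetric,
$$\|C_0A_0C_0^{-1}\|_1=\max_j\frac{(|A_0|c)_j}{c_j}\le8\lambda.$$

Suppose that $\|C_{k-1}A_{k-1}C_{k-1}^{-1}\|_1\le33\lambda$. The diagonal entries of $C_kC_{k-1}^{-1}$ lie in $[1/2,1]$, so $\|C_kA_{k-1}C_k^{-1}\|_1\le66\lambda$. The space $C_kV$ is $\lambda$-localized, so Lemma A.2 gives $\|C_kA_kC_k^{-1}\|_1\le33\lambda$. By induction, $\|A_J\|_1\le33\lambda$.

By Lemma A.2 and (3), a product with any $A_k$, any $M_t$, or their adjoints takes $O(JT)=O(\lambda^2\log^2n)$ solves. There are $O(JT\log n)$ calls to $\mathrm{Est}$. Give each call fresh randomness and $O(\log(n\lambda/\delta))$ products. By Lemma C.1 and a union bound, all calls satisfy (7) with probability at least $1-\delta$. The total number of solves is $O((JT)^2\log n\,\log(n\lambda/\delta))$, as claimed.

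For $p=\infty$, apply this construction to $V^\perp$. We obtain a projection $M'$ onto $V^\perp$ with $\|M'\|_1\le33(\lambda+1)$. The matrix $M'^*$ is idempotent with kernel $V$. Hence $M=I-M'^*$ is a projection onto $V$, and $\|M\|_\infty\le1+33(\lambda+1)$. By (3), the costs have the same order. $\square$

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma 3.1

All increments are nonnegative, so $s^t\ge\rho$. By (7), $\|\Delta^{t+1}\|_m\le\frac12\|\Delta^t\|_m$, which gives $\|s^t\|_m\le2\|\rho\|_m$. Once $2^{-(t+1)}\|\rho\|_m\le\min_i\rho_i$, we have $\Delta^{t+1}\le s^t$, and the algorithm stops. At termination,
$$|B|s^t=\sum_{k=0}^t|B|\Delta^k\le4b\sum_{k=1}^{t+1}\Delta^k\le4b\,s^{t+1}\le8b\,s^t.\qquad\square$$

### B.2 Proof of Lemma 4.1

The hypothesis $\dim(V+ZV)\le d+r$ is unchanged when $V$ is replaced by $W^{1/2}V$. It therefore suffices to bound $\||\Pi|\|_2$ for the orthogonal projector $\Pi$ onto $V$.

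**Lemma B.1 (Interaction across an Annulus).** *For every $a\in\mathbb C$ and $R>0$,*
$$\sum_{i:\,|z_i-a|\le R}\ \ \sum_{j:\,|z_j-a|\ge3R}|\Pi_{ij}|^2\le2r.$$

*Proof.* Since $3>e$, we may perturb $a$ and $R$ so that $a$ is not a node and the two sets of nodes lie in $\{|z-a|\le R\}$ and $\{|z-a|\ge eR\}$. Define
$$u_i=\ln(|z_i-a|/R),\qquad g_i=\min(1,\max(0,u_i)),\qquad G=\operatorname{diag}(g).$$
For $h\in\mathbb R^n$, let $\Pi(h)$ be the orthogonal projector onto $\operatorname{diag}(e^h)V$. Put $\phi(h)=\operatorname{tr}(G\Pi(h))$.

Fix a direction $k\in\mathbb R^n$ and let $D=\operatorname{diag}(k)$. Along $h+tk$, the projector has derivative $D\Pi+\Pi D-2\Pi D\Pi$, with $\Pi$ evaluated at the current point. Every orthogonal projector satisfies $\Pi_{ii}=\sum_j|\Pi_{ij}|^2$. Therefore
$$\frac{d}{dt}\phi(h+tk)=\sum_{i,j}|\Pi(h+tk)_{ij}|^2(g_i-g_j)(k_i-k_j). \tag{8}$$

*Bounding $\phi(g)-\phi(0)$.* Both $g_i$ and $u_i-g_i$ are nondecreasing functions of $u_i$. Applying (8) with $h=g$ and $k=u-g$ gives $\phi(g)\le\phi(u)$.

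The space $\operatorname{diag}(e^u)V$ is the image of $(Z-aI)V$ under a diagonal unitary, which commutes with $G$. So $\phi(u)=\operatorname{tr}(G\Pi')$, where $\Pi'$ is the orthogonal projector onto $(Z-aI)V$. Let $\Pi''$ be the orthogonal projector onto $V+ZV$. Then $\Pi'\preceq\Pi''$, and $\Pi''-\Pi$ is an orthogonal projector of rank at most $r$. Since $0\preceq G\preceq I$,
$$\phi(g)\le\phi(u)\le\operatorname{tr}(G\Pi'')\le\phi(0)+r. \tag{9}$$

*Passing to the derivative at zero.* Let
$$Q_t=\sum_{i,j}|\Pi(tg)_{ij}|^2(g_i-g_j)^2=2\,\|(I-\Pi(tg))\,G\,\Pi(tg)\|_F^2.$$
By (8) and (9), $\int_0^1Q_t\,dt\le r$. We have $\Pi(tg)e^{tG}\Pi=e^{tG}\Pi$ and $(I-\Pi)e^{-tG}\Pi(tg)=0$. These imply
$$(I-\Pi)G\Pi=(I-\Pi)e^{-tG}\,\big[(I-\Pi(tg))\,G\,\Pi(tg)\big]\,e^{tG}\Pi.$$
For $t\ge0$ we have $\|e^{-tG}\|_2\le1$ and $\|e^{tG}\|_2\le e^t$, so $Q_t\ge e^{-2t}Q_0$. Integrating gives $Q_0\le2r/(1-e^{-2})\le4r$. Each pair in the lemma has $g_i=0$ and $g_j=1$, and is counted twice in $Q_0$. $\square$

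*Proof of Lemma 4.1.* Let $\ell_0$ be eight times the diameter of the node set. Take nested grids of half-open square cells with sides $2^{-k}\ell_0$, $k\ge0$. Shift all of them by one uniformly random vector in $[0,\ell_0)^2$. With the whole plane as root, the cells that contain nodes form a tree in which each vertex has at most four children.

*Good pairs.* For $i\ne j$, let $\ell_{ij}$ be the grid side length in $[4|z_i-z_j|,\,8|z_i-z_j|)$. Call the pair *good* if both nodes lie in one cell of side $\ell_{ij}$. This fails with probability at most $\sqrt2\,|z_i-z_j|/\ell_{ij}<1/2$.

Let $N_{ij}=|\Pi_{ij}|$ for good pairs, and let all other entries of $N$ be zero. Then $|\Pi|\le I+2\,\mathbb EN$ entrywise, so
$$\||\Pi|\|_2\le1+2\,\mathbb E\|N\|_2. \tag{10}$$
Fix the shift from now on.

*Cutting along a cell.* Let $\mathcal C$ be a cell of side $\ell$. Suppose $z_i\in\mathcal C$, $z_j\notin\mathcal C$, and the pair is good. Then $\ell\le\ell_{ij}/2$, so $|z_i-z_j|>\ell/4$.

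Divide $\mathcal C$ into $144$ equal squares. Each lies in a disk of radius $R=\ell/16$. If $z_i$ lies in one of these disks, then $z_j$ is at distance more than $3R$ from its center. Lemma B.1 gives
$$\sum_{z_i\in\mathcal C,\ z_j\notin\mathcal C}N_{ij}^2\le288r\le(17\sqrt r)^2. \tag{11}$$

*Balanced recursion.* For a set $S$ of nodes, let $N_S$ be the principal submatrix of $N$ on $S$, and let $\tau(S)=\sum_{i\in S}\Pi_{ii}$. Since $N_{ij}\le\sqrt{\Pi_{ii}\Pi_{jj}}$, we always have $\|N_S\|_2\le\tau(S)$.

Suppose $\tau(S)>2$. Each node has mass $\Pi_{ii}\le1<\tau(S)/2$, and small cells contain at most one node. So there is a deepest vertex of the tree containing more than half the mass of $S$. Its heaviest child $\mathcal C$ satisfies
$$\tau(S)/8<\tau(S\cap\mathcal C)\le\tau(S)/2.$$
Both $S\cap\mathcal C$ and $S\setminus\mathcal C$ thus have mass at most $\frac78\tau(S)$. By (11),
$$\|N_S\|_2\le\max\big(\|N_{S\cap\mathcal C}\|_2,\ \|N_{S\setminus\mathcal C}\|_2\big)+17\sqrt r.$$
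The total mass is $d$, so $\|N\|_2\le2+17\sqrt r\,\lceil\log_{8/7}d\rceil$. Substituting into (10) proves the bound.

For a polynomial space, $V+ZV$ is spanned by $V$ and $(\beta_iz_i^d)_i$, so we may take $r=1$. The Vandermonde matrix has full column rank, so $\Pi$ depends continuously on the nodes. The bound therefore extends to repeated nodes. $\square$

### B.3 Proof of Theorem 2

Take $M$ from Theorem 1, with $\|M\|_p\le L$ and $1\le L=O(\log d)$. Put $y'=y-My$. If $y'=0$, return $My$. Otherwise rescale $y$ so that $\|y'\|_p=1$. By (2),
$$1/(1+L)\le\mathrm{OPT}\le1,\qquad\text{where }\mathrm{OPT}=\mathrm{OPT}_p(y).$$

Let $f^\star$ be an optimal fit, and set $x^\star=(f^\star-My)/2\in V$. Then $\|x^\star\|_p\le1$ and $y'-2Mx^\star=y-f^\star$. We run the rule of Lemma C.2 for $T'$ rounds with $\Gamma=1+2L$. Write $\mathrm{Reg}=2\Gamma\sqrt{T'\ln(2n)}$, and let $\bar x$ be the average of the vectors $x_t$ defined below.

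*Case $p=\infty$.* Let $u_t$ be the vector chosen by the rule. Set $x_t=\operatorname{sgn}(M^*u_t)$ and feed back $h_t=y'-2Mx_t$, which satisfies $\|h_t\|_\infty\le\Gamma$. The choice of $x_t$ gives
$$\operatorname{Re}\langle u_t,h_t\rangle\le\operatorname{Re}\langle u_t,y'-2Mx^\star\rangle\le\mathrm{OPT}.$$
Therefore
$$T'\|y'-2M\bar x\|_\infty=\Big\|\sum_th_t\Big\|_\infty\le T'\,\mathrm{OPT}+\mathrm{Reg}.$$

*Case $p=1$.* Let $x_t$ be the vector chosen by the rule. Set $u_t=\operatorname{sgn}(y'-2Mx_t)$ and feed back $h_t=2M^*u_t$, which satisfies $\|h_t\|_\infty\le\Gamma$. Since $\|x^\star\|_1\le1$,
$$\begin{aligned}
\sum_t\|y'-2Mx_t\|_1&=\sum_t\operatorname{Re}\big(\langle u_t,y'\rangle-\langle x_t,h_t\rangle\big)\\
&\le\sum_t\operatorname{Re}\langle u_t,y'-2Mx^\star\rangle+\mathrm{Reg}\le T'\,\mathrm{OPT}+\mathrm{Reg}.
\end{aligned}$$

In both cases, $f=My+2M\bar x$ lies in $V$ and has error at most $\mathrm{OPT}+\mathrm{Reg}/T'$. Taking $T'=O(L^4\varepsilon^{-2}\log n)$ makes $\mathrm{Reg}/T'\le\varepsilon/(1+L)\le\varepsilon\,\mathrm{OPT}$.

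Each round uses one product with $M$ and one with $M^*$. Theorem 1 now bounds the number of solves, and Lemma C.3 bounds their cost on the line and the circle. One last solve, with labels $f$, returns the coefficients. $\square$

### B.4 Proof of Theorem 3

**Part (a).** We show that every $\lambda$-localized space has weights with $\|P_w\|_p\le\sqrt2\lambda$. Let
$$\Omega=\Big\{\pi:\ \sum_i\pi_i=1,\ \pi_i\ge1/(2n)\Big\}.$$
For $\pi\in\Omega$, define
$$w=\pi^{1-2/p},\qquad H(\pi)_i=\frac1n+\frac{(|\Pi_w|\sqrt\pi)_i^2}{\lambda^2}.$$
Localization gives $1\le\|H(\pi)\|_1\le2$. Thus $\pi\mapsto H(\pi)/\|H(\pi)\|_1$ maps $\Omega$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point, $|\Pi_w|\sqrt\pi\le\kappa\sqrt\pi$ with $\kappa=\sqrt2\lambda$.

Put $Y=|P_w|$, $u=\pi^{1/p}$ and $v=\pi^{1-1/p}$. The last inequality says that $Yu\le\kappa u$ and $Y^\top v\le\kappa v$. For $p=\infty$ we have $u=\mathbf 1$, and for $p=1$ we have $v=\mathbf 1$, so these cases are done.

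For other $p$ we have $v=u^{p-1}$. For $x\ge0$, Hölder's inequality gives
$$(Yx)_i^p\le(Yu)_i^{p-1}\sum_jY_{ij}\frac{x_j^p}{v_j}\le\kappa^{p-1}v_i\sum_jY_{ij}\frac{x_j^p}{v_j}.$$
Summing over $i$ yields $\|Yx\|_p\le\kappa\|x\|_p$. Lemma 4.1 finishes the proof.

**Part (b).** We discretize with Fekete points, as in [3]. Let $k=\lceil\log_2d\rceil$ and $n=k(d-1)+1$. If $|E|\le n$, apply (a) to all of $E$.

Otherwise choose $z_1,\dots,z_n\in E$ maximizing $\prod_{i<j}|z_i-z_j|$. Their Lagrange polynomials have modulus at most one on $E$. For $\deg q<d$, interpolating $q^k$ gives
$$\|q\|_E\le n^{1/k}\max_i|q(z_i)|\le3\max_i|q(z_i)|.$$
Now apply (a) to these nodes, with $p=\infty$ and $\beta_i=1$.

**Part (c).** Average the given projection over conjugations by rotations. This does not increase its norm. The average fixes $z^k$ for $0\le k<d$ and annihilates all other integer powers. It is therefore convolution with a Dirichlet kernel, and its norm is
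$$\frac1\pi\int_0^\pi\left|\frac{\sin(d\vartheta/2)}{\sin(\vartheta/2)}\right|\mathrm d\vartheta\ge\frac4{\pi^2}\sum_{k=1}^d\frac1k.\qquad\square$$

## C Technical Lemmas

**Lemma C.1 (Cauchy Sketch [13]).** *Given $x\ge0$, a vector satisfying (7) can be computed with probability at least $1-\delta'$ from $O(\log(n/\delta'))$ products with $B\in\mathbb C^{n\times n}$.*

*Proof.* Let $\xi$ have independent standard real Cauchy entries. The real and imaginary parts of $(B\operatorname{diag}(x)\xi)_i$ are Cauchy variables with scales $\sum_j|\operatorname{Re}B_{ij}|x_j$ and $\sum_j|\operatorname{Im}B_{ij}|x_j$.

The median absolute value of a Cauchy variable equals its scale. By Hoeffding's inequality and a union bound, medians of $O(\log(n/\delta'))$ trials estimate all $2n$ scales within a factor $1\pm0.1$.

The two scales for row $i$ add up to between $(|B|x)_i$ and $\sqrt2(|B|x)_i$. Return the sum of their estimates divided by $0.9$. This satisfies (7) because $1.1\sqrt2/0.9<2$. $\square$

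**Lemma C.2 (Exponential Weights on the Complex $\ell_1$ Ball).** *Let $T'\ge4\ln(2n)$. There is a rule that chooses $v_t$ with $\|v_t\|_1\le1$ from $h_1,\dots,h_{t-1}$, in $O(n)$ operations per round, with the following property. For every sequence with $\|h_t\|_\infty\le\Gamma$,*
$$\Big\|\sum_{t\le T'}h_t\Big\|_\infty\le\sum_{t\le T'}\operatorname{Re}\langle v_t,h_t\rangle+2\Gamma\sqrt{T'\ln(2n)}.$$

*Proof.* Let $\eta=\Gamma^{-1}\sqrt{\ln(2n)/T'}$, $S_t=\sum_{k\le t}h_k$, and $\Psi_t=\sum_j\cosh(\eta|S_{t,j}|)$. Choose
$$v_{t,j}=\sinh(\eta|S_{t-1,j}|)\operatorname{sgn}(S_{t-1,j})/\Psi_{t-1}.$$
The Hessian of $z\mapsto\cosh|z|$ on $\mathbb R^2$ has norm at most $\cosh|z|$. Since $\eta\Gamma\le1/2$, Taylor's theorem gives
$$\Psi_t\le\Psi_{t-1}\big(1+\eta\operatorname{Re}\langle v_t,h_t\rangle+\eta^2\Gamma^2\big).$$
Take logarithms and sum over $t$. The claim follows from $\Psi_0=n$ and $\Psi_{T'}\ge\frac12\exp(\eta\|S_{T'}\|_\infty)$. $\square$

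**Lemma C.3 (Fast Solves [4, 23, 29]).** *For a polynomial space with all nodes real, or all on the unit circle, a solve takes $O(n\log^2n)$ arithmetic operations and also yields the coefficients of the fit.*

*Proof.* The Gram matrix has entries $\sum_iw_i|\beta_i|^2\bar z_i^{\,k}z_i^{\,l}$ for $0\le k,l<d$, and it is positive definite. It is Hankel in the first case and Toeplitz in the second.

Its entries, the right-hand side of the normal equations, and the fitted values are products with a Vandermonde matrix or its transpose. Each such product takes $O(n\log^2n)$ operations [23]. A nonsingular Hankel or Toeplitz system of order $d$ can be solved in $O(d\log^2d)$ operations [4]. $\square$
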